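# Zero-sum Games of Impulse Control with Smooth Coefficients and Non-Lipschitz Value Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regularity of the value in finite-horizon, zero-sum games of impulse control with commuting impulses and state-dependent intervention costs. For every dimension $d\ge2$ and every $\nu\in(0,1)$ we construct such a game with $C^\infty$ coefficients and standard Brownian noise. Its value exists, is the unique viscosity solution to the associated double obstacle quasi-variational inequality, and equals $|x|^\nu$ near the origin at time zero.

Conversely, suppose that the noise is non-degenerate, the costs and jump maps are $C^{1,2}$, and the jump maps are local diffeomorphisms. Then every continuous viscosity solution is locally Hölder continuous, and locally Lipschitz in the state if $d=1$. Without noise, every continuous function on the closed unit ball is the time-zero value there of a game with $C^\infty$ coefficients.

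## 1 Introduction

Given $(t,x)\in[0,T]\times\mathbb R^d$ and impulse controls $u=(\tau_j,\beta_j)_{j=1}^N$ and $\alpha=(\eta_j,\theta_j)_{j=1}^M$, let $X$ start from $x$ at time $t$ and satisfy
$$dX_s=a(s,X_s)ds+\sigma(s,X_s)dW_s$$
between interventions. An impulse $b\in U$ of Player 1 (resp. $e\in A$ of Player 2) at time $s$ moves the state from $y$ to
$$S_b(s,y):=y+\xi(s,y,b)\qquad(\text{resp. }G_e(s,y):=y+\gamma(s,y,e)).$$
Writing $X^{1,j}$ and $X^{2,j}$ for the states to which the $j$th impulses of the two players are applied, we set
$$J(t,x;u,\alpha):=\mathbb E\Big[\psi(X_T)+\int_t^Tf(s,X_s)ds-\sum_{j=1}^N\ell(\tau_j,X^{1,j},\beta_j)+\sum_{j=1}^M\chi(\eta_j,X^{2,j},\theta_j)\,\Big|\,\mathcal F_t\Big].$$
The upper and lower values are
$$\bar v(t,x):=\operatorname*{ess\,sup}_{u^S}\operatorname*{ess\,inf}_{\alpha}J(t,x;u^S(\alpha),\alpha),\qquad \underline v(t,x):=\operatorname*{ess\,inf}_{\alpha^S}\operatorname*{ess\,sup}_{u}J(t,x;u,\alpha^S(u)),$$
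where $u^S$ and $\alpha^S$ range over non-anticipative strategies.

Perninge [12] studied this game when the order of simultaneous impulses is irrelevant. With the time variable suppressed, this means that
$$S_b\circ G_e=G_e\circ S_b,\qquad \ell(G_e(x),b)=\ell(x,b),\qquad \chi(S_b(x),e)=\chi(x,e).\tag{1.1}$$
Let $\mathcal D:=\partial_t+a\cdot D+\frac12{\rm Tr}(\sigma\sigma^\top D^2)$ and
$$\mathcal Wv(t,x):=\sup_{b\in U}\{v(t,S_b(t,x))-\ell(t,x,b)\},\qquad \mathcal Mv(t,x):=\inf_{e\in A}\{v(t,G_e(t,x))+\chi(t,x,e)\}.$$
The conclusion of [12] is that $v=\underline v=\bar v$ is continuous and is the unique viscosity solution to each of the quasi-variational inequalities (QVIs)
$$F_1[v]:=\min\{v-\mathcal Wv,\max\{v-\mathcal Mv,-\mathcal Dv-f\}\}=0,\qquad v(T,\cdot)=\psi,\tag{1.2}$$
$$F_2[v]:=\max\{v-\mathcal Mv,\min\{v-\mathcal Wv,-\mathcal Dv-f\}\}=0,\qquad v(T,\cdot)=\psi.\tag{1.3}$$

We ask how far continuity can be improved when the coefficients are smooth. Without an assumption on the noise, it cannot be improved at all. With non-degenerate noise and jump maps that are local diffeomorphisms, it improves to Hölder continuity. Our main result is that for $d\ge2$ the exponent can be arbitrarily small, even for Brownian noise and a single impulse per player. It follows that the truncated games of [12] need not converge at any prescribed polynomial rate.

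In our examples each player can undo an impulse of the other, and the two costs almost cancel. Fixed costs then no longer limit the number of interventions, and the sign of $\chi-\ell$ decides who has the last word. Since the sign of a smooth function is discontinuous, smooth costs can produce a discontinuous effective diffusion coefficient.

The theorem of [12] also assumes a no-free-loop condition. Proposition 2.3 shows that this condition contradicts the other assumptions made there, so that the theorem, as stated, applies to no game. We use neither the condition nor the theorem. The games in our main results satisfy all the other assumptions of [12], and we prove its conclusion for them directly.

**Related literature** Cosso [3] proved that the value is Lipschitz in $x$ and $1/2$-Hölder in $t$ for additive impulses, bounded Lipschitz data, and state-independent costs that are non-increasing and $1/2$-Hölder in time. Monotonicity in time was relaxed in [6], and state-dependent costs are treated in [11, 12], where the stated regularity is continuity. No-free-loop conditions come from switching games [5, 8]. For one controller, additive impulses and non-degenerate noise, $W^{2,p}_{\rm loc}$ regularity is proved in [7]. We know of no earlier Hölder estimate for (1.2) with state-dependent costs, and of no example of the present kind.

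The Krylov–Safonov estimate [10] for equations with measurable coefficients is known to be sharp. This is due to Safonov [13] for elliptic equations in three dimensions and to Silvestre [14] for parabolic equations in two. Our self-similar profile is of the type used by Caffarelli and Stefanelli [1], and we claim no novelty for it. Our contribution is to connect such equations to smooth impulse games in both directions.

**Outline** Section 2 contains the assumptions and the main results. The regularity estimate is proved in Section 3. In Section 4 we show how solutions to two-phase equations can be realized as values of smooth games, and Section 5 uses this to construct the examples. A verification argument is deferred to the appendix.

## 2 Problem formulation and main results

### 2.1 Assumptions

The sets $U$ and $A$ are non-empty and compact. The following collects Assumptions 2.1 and 2.2 of [12].

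**Assumption 2.1.**

i) The maps $\xi,\gamma$ are continuous, $\gamma$ is uniformly Lipschitz in $x$, and $|S_b(t,x)|\vee|G_e(t,x)|\le K\vee|x|$ for some $K>0$.

ii) The coefficients $a,\sigma$ are measurable, uniformly Lipschitz in $x$ and of linear growth.

iii) The functions $f,\psi,\ell,\chi$ are continuous and of polynomial growth, $\ell,\chi\ge\delta>0$, and for all $(x,b,e)$,
$$\psi(S_b(T,x))-\ell(T,x,b)\le\psi(x)\le\psi(G_e(T,x))+\chi(T,x,e).$$

iv) The relations (1.1) hold.

In [12] the first relation in (1.1) is printed as $\xi(t,G_e(t,x),b)=\gamma(t,S_b(t,x),e)$. We use the form that expresses its stated purpose. The games in Theorems 2.5 and 2.7 satisfy both forms.

The next assumption is used only for the regularity estimate.

**Assumption 2.2.**

i) The matrix $\sigma\sigma^\top$ is uniformly positive definite on bounded sets.

ii) The functions $\xi,\gamma,\ell,\chi$ are $C^{1,2}$ in $(t,x)$, with derivatives that are jointly continuous in all variables. The matrices $D_xS_b$ and $D_xG_e$ are everywhere invertible.

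A *chain* at time $t$ is a sequence $x_0,\dots,x_n$ in which each point is obtained from the previous one by a single impulse at time $t$. It is *closed* if $n\ge1$ and $x_n=x_0$. Its *net cost* is the amount paid by Player 1 minus the amount paid by Player 2.

Assumption 2.3 of [12] requires, for each $R$ and $t$, numbers $h_1,h_2>0$ with the following property: every chain with $n\ge1$, $|x_0|\le R$ and $|x_n-x_0|\le h_1$ has a net cost of absolute value at least $h_2$.

**Proposition 2.3.** *No game satisfying Assumption 2.1 has this property.*

*Proof.* Fix $t,b,e$ and start at $x_0=0$. Let Player 1 apply $b$ whenever the accumulated net cost $c_j$ is non-positive, and let Player 2 apply $e$ otherwise. Then $|x_j|\le K$, and $|c_j|$ is bounded by the maximum of $\ell\vee\chi$ over $|x|\le K$. The bounded sequence $(x_j,c_j)$ has terms $i<j$ with $|x_j-x_i|\le h_1$ and $|c_j-c_i|<h_2$. The chain $x_i,\dots,x_j$ violates the requirement for $R=K$. ∎

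### 2.2 Notations

Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $(\mathcal F_t)$.

- A control consists of non-decreasing stopping times in $[t,T]$, together with impulses that are measurable at these times. Only interventions before $T$ count, and their total cost must be square integrable. When the costs are bounded, this means that their number is square integrable.
- A strategy maps the opponent's controls to one's own. It is non-anticipative if, for every $r$, controls that agree a.s. up to and including time $r$ have responses that do the same.
- We write $v^{k,l}$ for either the upper or the lower value when Player 1 has at most $k$ interventions and Player 2 at most $l$.
- $B_R$ is the open ball of radius $R$ about the origin. $\Pi^g$ is the set of functions of polynomial growth in $x$, and $C_b^\infty$ is the set of smooth functions that are bounded together with each derivative.
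- For $S:\mathbb R^d\to\mathbb R^d$ we write $(h\circ S)(t,x):=h(t,S(x))$. The reflection in the first coordinate is denoted $\mathcal R$.

The constants $c,C>0$ may change from line to line.

### 2.3 Viscosity solutions

We use the notion of solution in [12]. An u.s.c. function $v$ is a *subsolution* to (1.2) if $v(T,\cdot)\le\psi$ and the following holds. Whenever $\phi\in C^{1,2}$ touches $v$ locally from above at a point of $[0,T)\times\mathbb R^d$, we have $F_1[v]\le0$ there, with $\mathcal D\phi$ in place of $\mathcal Dv$. *Supersolutions* are l.s.c. and are defined symmetrically.

A locally bounded function is a *solution* if its upper and lower semicontinuous envelopes, taken from $t<T$, are a subsolution and a supersolution, respectively. The same definitions apply to (1.3). Uniqueness refers to the values on $[0,T)\times\mathbb R^d$.

### 2.4 Main results

**Definition 2.4.** A game is *smooth* if:

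- $U$ and $A$ are singletons, and both jump maps equal one time-independent $C^\infty$ diffeomorphism $S$ that agrees with an orthogonal map outside a ball;
- $\sigma$ is constant and $a,f,\psi,\ell,\chi\in C_b^\infty$;
- $\ell=\ell\circ S\ge1$, $\chi=\chi\circ S\ge1$ and $|\psi\circ S-\psi|\le1$.

A game is *well posed* with value $v$ if $v=\underline v=\bar v$ is continuous and is the unique viscosity solution in $\Pi^g$ to each of (1.2) and (1.3).

Every smooth game satisfies Assumption 2.1. It also satisfies Assumption 2.2 if $\sigma$ is invertible.

**Theorem 2.5.** *Let $T>0$ and $\nu\in(0,1)$.*

*(A) If $d\ge2$, there is a well-posed smooth game with $a=0$, $\sigma=I$ and $S\circ S={\rm id}$ whose value satisfies*
$$v(0,x)=|x|^\nu\qquad\text{for }|x|\le\sqrt{dT}.$$

*(B) If $d\ge3$, there is a well-posed smooth game with $\sigma=I$ in which no closed chain has net cost zero, and whose value satisfies $v(0,x)={\rm dist}(x,\mathcal S)^\nu$ near a circle $\mathcal S$.*

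Part (B) shows that excluding exact free loops does not restore regularity. The next theorem shows that, under Assumptions 2.1 and 2.2, neither the type of singularity nor the dimension in part (A) can be improved.

**Theorem 2.6.** *Under Assumptions 2.1 and 2.2, every continuous viscosity solution to (1.2) is locally Hölder continuous on $[0,T)\times\mathbb R^d$. If $d=1$, it is Lipschitz in $x$, uniformly on compact subsets of $[0,T)\times\mathbb R$.*

Theorem 2.6 does not assert that a value exists, and we do not know whether it extends to non-invertible jump maps. It fails without (1.1), as shown in Remark 3.3. It also fails without noise:

**Theorem 2.7.** *Let $d\ge1$, $T>0$ and let $v_0:\bar B_1\to\mathbb R$ be continuous. There is a well-posed smooth game with $a=0$ and $\sigma=0$ whose value satisfies $v(0,\cdot)=v_0$ on $\bar B_1$.*

**Corollary 2.8.** *For the game in Theorem 2.5(A) there is a $c>0$ such that, for all $k,l\ge0$,*
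$$\sup_{|x|\le\sqrt{dT}}|v(0,x)-v^{k,l}(0,x)|\ge c\,(1+k+l)^{-\nu/(1-\nu)}.$$

Proposition 3.2 of [12] bounds the effect of limiting one player to $k$ interventions by $Ck^{-1/2}$, locally in $x$, where $C$ depends on the opponent's limit. Constants independent of that limit, for both players, would give $|v-v^{k,k}|\le Ck^{-1/2}$. Corollary 2.8 rules this out, and does so for every positive exponent in place of $1/2$.

## 3 The regularity estimate

In this section Assumptions 2.1 and 2.2 hold and $v$ is a continuous viscosity solution to (1.2). We follow optimal impulses until they stop, a device familiar from comparison proofs (see e.g. [8]). Commutativity allows us to follow one player at a time, which keeps the chains short.

**Lemma 3.1.** *We have $\mathcal Wv\le v\le\mathcal Mv$ on $[0,T)\times\mathbb R^d$. Moreover, for each $R\ge K$ there is an $n_R$ such that every $(t,x)\in[0,T)\times\bar B_R$ starts a chain of $n\le n_R$ impulses of Player 1 with*
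$$v(t,x_j)=v(t,x_{j-1})+\ell(t,x_{j-1},b_j)\quad(1\le j\le n),\qquad v(t,x_n)>\mathcal Wv(t,x_n).\tag{3.1}$$
*It also starts a chain of at most $n_R$ impulses of Player 2, each lowering $v$ by exactly its cost, that ends where $v<\mathcal Mv$.*

*Proof.* The functions $\mathcal Wv$ and $\mathcal Mv$ are continuous. A continuous function can be touched from below on a dense set, and likewise from above. Hence the supersolution property gives $v\ge\mathcal Wv$ everywhere, and the subsolution property gives $v\le\mathcal Mv$ on the open set $\{v>\mathcal Wv\}$.

Starting from $x$, apply a maximizing impulse as long as $v=\mathcal Wv$. The chain stays in $\bar B_R$ and $v$ increases by at least $\delta$ at each step. It therefore stops after at most $\delta^{-1}\operatorname{osc}_{[0,T]\times\bar B_R}v$ steps, which gives (3.1).

We know that $v\le\mathcal Mv$ at $x_n$. Suppose that this holds at $x_j$, put $y=x_{j-1}$ and $b=b_j$, and suppress $t$. For every $e\in A$, the inequality $v\ge\mathcal Wv$ and (1.1) give
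$$\begin{aligned}
v(G_ey)+\chi(y,e)&\ge v(S_bG_ey)-\ell(G_ey,b)+\chi(y,e)\\
&=v(G_eS_by)+\chi(S_by,e)-\ell(y,b)\\
&\ge v(S_by)-\ell(y,b)=v(y).
\end{aligned}$$
By backward induction, $v\le\mathcal Mv$ at $x$. The chain for Player 2 is now constructed in the same way as (3.1). ∎

**Proposition 3.2.** *For each $R>0$ there is a $C_R\ge1$ with the following property. If $\phi\in C^{1,2}$ touches $v$ from above (resp. below) at $(t,x)\in[0,T)\times\bar B_R$, then at that point*
$$\partial_t\phi+{\rm Tr}(\Sigma D^2\phi)\ge-C_R(1+|D\phi|)\qquad(\text{resp. }\le C_R(1+|D\phi|))\tag{3.2}$$
*for some symmetric matrix $\Sigma$ with $C_R^{-1}I\le\Sigma\le C_RI$.*

*Proof.* We may take $R\ge K$. Let $\phi$ touch from above, and fix the impulses $b_1,\dots,b_n$ in (3.1). Let $\Phi(s,y)$ be the result of applying these same impulses to $y$ at time $s$, and let $L(s,y)$ be their total cost. Since $v\ge\mathcal Wv$,
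$$v(s,\Phi(s,y))\le v(s,y)+L(s,y)\le(\phi+L)(s,y)$$
near $(t,x)$, with equality at $(t,x)$.

By Assumption 2.2, $\Phi(s,\cdot)$ has a local inverse $\Psi(s,\cdot)$, and $\Psi$ is $C^{1,2}$. Thus $\tilde\phi(s,z):=(\phi+L)(s,\Psi(s,z))$ touches $v$ from above at $(t,x_n)$. There $v>\mathcal Wv$, so $\mathcal D\tilde\phi+f\ge0$. The chain rule gives
$$\mathcal D\tilde\phi(t,x_n)=\big[\partial_t(\phi+L)+{\rm Tr}(\Sigma D^2(\phi+L))+\mathcal D\Psi(t,x_n)\cdot D(\phi+L)\big](t,x),$$
where $\Sigma:=\frac12(D\Psi\,\sigma\sigma^\top D\Psi^\top)(t,x_n)$.

The chain has at most $n_R$ steps and stays in $\bar B_R$. By compactness, the quantities $\Sigma$, $\Sigma^{-1}$, $\mathcal D\Psi$, $f$ and the derivatives of $L$ are bounded independently of $(t,x)$ and $\phi$. This proves the first inequality.

For the second, use $v\le\mathcal Mv$ and the chain of Player 2, with $\phi-L$ in place of $\phi+L$. At the end of that chain $v<\mathcal Mv$, so the supersolution property gives $\mathcal D\tilde\phi+f\le0$. ∎

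*Proof of Theorem 2.6.* **Step 1:** After reversing time, (3.2) implies the two Pucci extremal inequalities. We apply the Krylov–Safonov theorem [10] in its viscosity form (see [15] and [4, Section 5]): a bounded continuous function that satisfies (3.2) on $(0,T)\times B_R$ is Hölder continuous on $(0,T']\times B_{R'}$ whenever $T'<T$ and $R'<R$. By continuity, the estimate extends to $t=0$.

**Step 2:** For $d=1$ we double the variables, as in Kruzhkov [9]. Fix $T'<T$, $R>2$ and $(t_0,x_0)\in[0,T']\times\bar B_{R-2}$. Let $m$ be the oscillation of $v$ on $[0,T]\times\bar B_R$, and set
$$\pi(t,x):=\Big(1+m+\frac m{(T-T')^2}\Big)\big(|t-t_0|^2+|x-x_0|^2\big),\qquad\omega(r):=1-e^{-2C_R^2r}.$$
We claim that, for some $L$ independent of $(t_0,x_0)$,
$$v(t,x)-v(t,y)\le L\omega(|x-y|)+\pi(t,x)\qquad\text{on }[0,T]\times\bar B_R\times\bar B_R.$$
Taking $(t,x)=(t_0,x_0)$ then gives the Lipschitz bound.

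Suppose that the claim fails for some $L>m/\omega(1)$. Then the maximum of
$$v(t,x)-v(s,y)-L\omega(|x-y|)-\pi(t,x)-(t-s)^2/\varepsilon$$
over $([0,T]\times\bar B_R)^2$ is bounded below by a positive number independent of $\varepsilon$. At a maximum point, $|x-x_0|<1$, $|x-y|<1$, and $t$ is bounded away from $T$. For small $\varepsilon$ we also have $s<T$ and, by uniform continuity, $x\ne y$.

Put $g:=L\omega'(|x-y|)$, so that $L\omega''(|x-y|)=-2C_R^2g$. Applying (3.2) at $(t,x)$ and at $(s,y)$ gives
$$C_Rg-C\le2(t-s)/\varepsilon\le C-C_Rg,$$
with $C$ independent of $L$, $\varepsilon$ and $(t_0,x_0)$. Since $g\ge L\omega'(1)$, this is impossible for large $L$. ∎

**Remark 3.3.** Condition (1.1) cannot be dropped from Theorem 2.6. Let $d\ge2$, $a=0$ and $\sigma=I$, and let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors. Take smooth radial cut-offs $0\le\Theta_j\le1$, equal to $1$ on $\bar B_{j/10}$ and supported in $B_{(j+1)/10}$. The function $h:=\Theta_2/\log(1/|x|)$, with $h(0)=0$, takes values in $[0,1]$ and is subharmonic on $B_{1/5}$. Define
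$$v:=(1-t/T)\big(h(x-\mathbf e_1)+h(x+\mathbf e_1)\big)+\Theta_3(x-\mathbf e_1)-\Theta_3(x-\mathbf e_2).$$
Both players may apply $\mathcal R$ at cost $1$. Player 2 may also apply a rotation taking $-\mathbf e_1$ to $\mathbf e_2$, at cost $3-2\Theta_2(x+\mathbf e_1)$. With $\Theta:=\Theta_1(x-\mathbf e_1)+\Theta_1(x+\mathbf e_1)$, put $f:=\Theta/T-(1-\Theta)\mathcal Dv$ and $\psi:=v(T,\cdot)$. These coefficients are $C^\infty$ and satisfy Assumptions 2.1 and 2.2 except for (1.1). Moreover:

- $v\ge\mathcal Wv$ everywhere, with equality on the ball $|x+\mathbf e_1|\le3/10$;
- $v\le\mathcal Mv$ outside that ball, and $v\ge\mathcal Mv$ on the support of $\Theta$;
- $\mathcal Dv+f=\Theta(\mathcal Dv+1/T)\ge0$ for $x\neq\pm\mathbf e_1$, while no test function touches $v$ from above at $x=\pm\mathbf e_1$ when $t<T$.

Hence $v$ is a continuous solution to (1.2) that is not locally Hölder continuous.

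## 4 Realization of two-phase equations

### 4.1 Barriers

**Definition 4.1.** A function $\varphi\in C_b^\infty([0,T]\times\mathbb R^d)$ is a *lower barrier* if $\varphi(T,\cdot)\le\psi$ and $F_2[\varphi]\le-\kappa$ for some $\kappa>0$. It is an *upper barrier* if $\varphi(T,\cdot)\ge\psi$ and $F_1[\varphi]\ge\kappa$ for some $\kappa>0$.

The next proposition replaces the no-free-loop condition. It is proved in Appendix A.

**Proposition 4.2.** *In a smooth game, suppose that $v$ is a uniform limit of lower barriers and also a uniform limit of upper barriers. Then the game is well posed with value $v$.*

### 4.2 Construction of the game

Fix $\varsigma\in\{0,1\}$, $\Lambda\ge1$ and an open ball $B$ about the origin. The two phases have the operators
$$\mathcal D_1:=\partial_t+\frac{\varsigma}2\Delta,\qquad\mathcal D_2:=\partial_t+\frac{\varsigma}{2\Lambda^2}\Delta.$$
Let $\mathcal C$ be the set of smooth functions on $[0,T]\times\mathbb R^d$ with compact support in $[0,T]\times B$.

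**Proposition 4.3.** *Let $f_1,f_2\in\mathcal C$, and let $q,w$ be continuous on $[0,T]\times\mathbb R^d$ with $w(T,\cdot)=0$. Suppose that for every $\varrho>0$ there are $h_\pm\in\mathcal C$, $\varepsilon>0$ and a smooth function $m=m(t)\ge0$ such that $|h_\pm-w|\le\varrho$, $\int_0^Tm\,dt\le\varrho$ and*
$$\begin{aligned}
\mathcal D_1h_-+f_1&\ge-m\ \text{ everywhere},&\qquad\mathcal D_2h_-+f_2&\ge-m\ \text{ on }\{q\le\varepsilon\},\\
\mathcal D_2h_++f_2&\le m\ \text{ everywhere},&\mathcal D_1h_++f_1&\le m\ \text{ on }\{q\ge-\varepsilon\}.
\end{aligned}\tag{4.1}$$
*Then there is a well-posed smooth game with $a=0$, $\sigma=\varsigma I$ and $S\circ S={\rm id}$ whose value equals $w$ on $[0,T]\times B$.*

*Proof.* **Step 1:** We construct $S$. Let $B':=2\bar B$. Choose $\bar x$ so far out on the first coordinate axis that $\bar x+\Lambda B'$ is disjoint from the convex hull of $B'\cup(B'-\bar x)$. Take a smooth, compactly supported vector field that equals $-\bar x$ on this hull and $-(\log\Lambda)(x-\bar x)$ on $\bar x+\Lambda B'$. Its time-one map $H$ satisfies
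$$H(x)=x-\bar x\ \text{ on }B',\qquad H(x)=\bar x+(x-\bar x)/\Lambda\ \text{ on }\bar x+\Lambda B'.$$
Then $S:=H^{-1}\circ\mathcal R\circ H$ is a smooth involution that equals $\mathcal R$ outside a ball. On $B'$ we have $S(x)=\bar x+\Lambda\mathcal Rx$, so $B'$ and $S(B')$ are disjoint. With $a=0$ and $\sigma=\varsigma I$, it follows that
$$\mathcal Dh=\mathcal D_1h,\qquad\mathcal D(h\circ S)=(\mathcal D_2h)\circ S\qquad\text{for }h\in\mathcal C.\tag{4.2}$$

**Step 2:** We define the other coefficients. Take $g\in C_c^\infty(S(2B))$ with $-1\le g\le0$ and $g=-1$ on $S(B)$. By Whitney's theorem that every closed set is the zero set of a smooth function, there are smooth $c_\pm$ with values in $[0,1]$ such that
$$\{c_\pm>0\}=\{\pm q>0\}\cap([0,T]\times B).$$
Set
$$\chi:=1+c_++c_+\circ S,\qquad\ell:=1+c_-+c_-\circ S,\qquad f:=f_1+f_2\circ S-\mathcal Dg,\qquad\psi:=g.$$
This is a smooth game. As a uniform limit of elements of $\mathcal C$, the function $w$ vanishes outside $B$. Hence
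$$v:=w+w\circ S+g$$
equals $w$ on $[0,T]\times B$. By Proposition 4.2, it suffices to approximate $v$ by barriers.

**Step 3:** We construct lower barriers. Fix $\varrho>0$. The set
$$\mathcal K:=\{q\ge\varepsilon\}\cap({\rm supp}\,h_-\cup{\rm supp}\,f_2)$$
is a compact subset of $\{c_+>0\}$. Choose $c_0\in(0,1/2]$ with $c_+\ge2c_0$ on $\mathcal K$. For $\iota\in(0,1)$ define the positive, $S$-invariant function
$$\lambda:=1+\iota(\chi-1-c_0).$$
Take $\iota$ so small that $|(\lambda-1)g|\le\varrho$ and $|\mathcal D((\lambda-1)g)|\le\varrho/2$, and put
$$\varphi:=h_-+h_-\circ S+\lambda g-2\varrho-\int_t^T(m(s)+\varrho)ds.$$
Then $\varphi(T,\cdot)\le\psi$ and $|\varphi-v|\le(5+T)\varrho$. Since $\varphi\circ S-\varphi=\lambda(g\circ S-g)$, we have everywhere
$$\mathcal M\varphi-\varphi\ge\chi-\lambda=(1-\iota)(\chi-1)+\iota c_0\ge\iota c_0.$$

If $(t,S(x))\in\mathcal K$, then $g\circ S-g=1$, $\ell=1$ and $\chi-1\ge2c_0$ at $(t,x)$. Therefore
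$$\mathcal W\varphi-\varphi=\lambda-1\ge\iota c_0$$
at such points. At all other points, (4.1) and (4.2) give
$$\mathcal D\varphi+f=(\mathcal D_1h_-+f_1)+(\mathcal D_2h_-+f_2)\circ S+\mathcal D((\lambda-1)g)+m+\varrho\ge\varrho/2,$$
because the first two terms have disjoint supports. Thus $\varphi$ is a lower barrier.

**Step 4:** For upper barriers, let $\mathcal K:=\{q\le-\varepsilon\}\cap({\rm supp}\,h_+\cup{\rm supp}\,f_1)$. Choose $c_0\in(0,1/2]$ with $c_-\ge2c_0$ on $\mathcal K$, and let $\lambda:=1+\iota(\ell-1-c_0)$, with $\iota$ small as before. Put
$$\varphi:=h_++h_+\circ S+\lambda g+2\varrho+\int_t^T(m(s)+\varrho)ds.$$
Then $\varphi(T,\cdot)\ge\psi$ and $|\varphi-v|\le(5+T)\varrho$. Everywhere we have $\varphi-\mathcal W\varphi\ge\ell-\lambda\ge\iota c_0$. On $\mathcal K$ we have $g-g\circ S=\chi=1$, so that $\varphi-\mathcal M\varphi=\lambda-1\ge\iota c_0$. Outside $\mathcal K$, (4.1) and (4.2) give $\mathcal D\varphi+f\le-\varrho/2$. Thus $\varphi$ is an upper barrier. ∎

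## 5 Construction of the examples

### 5.1 Proof of Theorem 2.7

Extend $v_0$ to a bounded continuous function on $\mathbb R^d$, and choose $L>0$ with $|v_0|\le LT/4$. Put $t^*:=T/2+v_0/L$, which takes values in $[T/4,3T/4]$. Let $\varsigma=0$, $\Lambda=1$ and $B=B_2$. Take $\Theta\in C_c^\infty(B)$ with $0\le\Theta\le1$ and $\Theta=1$ on $\bar B_1$. Set
$$q:=t^*(x)-t,\qquad w:=L\Theta q^+,\qquad f_1:=L\Theta,\qquad f_2:=0.$$

For $\varepsilon>0$, choose a smooth $t^*_\varepsilon$ within $\varepsilon$ of $t^*$ on $B$, and a smooth convex $\Gamma$ with $\Gamma(s)=s^+$ for $|s|\ge\varepsilon$. The functions
$$h_\pm:=L\Theta\,\Gamma(t^*_\varepsilon(x)-t\pm3\varepsilon)$$
tend uniformly to $w$ as $\varepsilon\to0$ and satisfy $-f_1\le\partial_th_\pm\le0$. Moreover, $\partial_th_-=0$ on $\{q\le\varepsilon\}$ and $\partial_th_++f_1=0$ on $\{q\ge-\varepsilon\}$. Hence (4.1) holds with $m=0$.

Proposition 4.3 gives a game with $v(0,\cdot)=v_0+LT/2$ on $\bar B_1$. It remains to subtract $LT/2$ from $\psi$. ∎

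### 5.2 A self-similar profile

From now on $d\ge2$, $\varsigma=1$ and $\mu:=\nu/2$. We glue two radial solutions along their zero sets.

**Lemma 5.1.** *There are $\Lambda>1$, $z\in(0,d/2)$ and functions $P_1,P_2$, smooth on $\{t\ge0,\ x\ne0\}$ and $\{t>0\}$ respectively, with the following properties.*

*i) $P_i(r^2t,rx)=r^\nu P_i(t,x)$ for $r>0$, and $P_1(0,x)=|x|^\nu$.*

*ii) $\mathcal D_1P_1=0>\mathcal D_2P_1$ and $\mathcal D_2P_2=0<\mathcal D_1P_2$.*

*iii) $P_1$ and $P_2$ agree, together with their first derivatives, on $\{|x|^2=2zt,\ t>0\}$.*

*Proof.* Put $n:=d/2$, $p:=n-1+\mu$ and $y:=|x|^2/2$. On radial functions, $\mathcal D_1=\partial_t+y\partial_y^2+n\partial_y$. Define
$$I(t,y):=\int_0^\infty\big(1-e^{-ys}(1+ts)^p\big)s^{-1-\mu}ds.$$
This function is smooth for $t\ge0$, $y>0$, and homogeneous of degree $\mu$ in $(t,y)$. We have $\partial_yI>0$, and $I(0,y)$ is a positive multiple of $y^\mu$. An integration by parts gives
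$$y\partial_y^2I=-\int_0^\infty e^{-ys}(1+ts)^{p-1}s^{-\mu}\big[pts+(1-\mu)(1+ts)\big]ds.$$
Consequently,
$$y\partial_y^2I+n\partial_yI=p\int_0^\infty e^{-ys}(1+ts)^{p-1}s^{-\mu}ds=-\partial_tI.$$
Let $P_1$ be the multiple of $I$ with $P_1(0,x)=|x|^\nu$. Then $\mathcal D_1P_1=0$ and $\Delta P_1>0$.

Since $d\ge2$ we have $p\ge\mu$, and therefore $I(1,y)\to-\infty$ as $y\searrow0$. Also $I(1,p)>0$, because $(1+s)^p<e^{ps}$. Thus $I(1,\cdot)$ has a zero $z\in(0,p)\subset(0,n)$.

Next, define the entire function $Q(s):=\sum_{j\ge0}c_js^j$ by
$$c_0:=-1,\qquad c_{j+1}:=\frac{j-\mu}{(j+1)(j+n)}\,c_j.$$
It solves $sQ''+(n-s)Q'+\mu Q=0$, which says that $\mathcal D_1\big(t^\mu Q(y/t)\big)=0$. All $c_j$ with $j\ge1$ are positive.

Write $1-(1-s)^\mu=\sum_{j\ge1}b_js^j$. Then $b_1=\mu=c_1n$, $b_{j+1}=b_j(j-\mu)/(j+1)$ and $\sum_jb_j=1$. Hence $c_jn^j<b_j$ for $j\ge2$, and $Q(n)<0$. It follows that $Q$ has a zero $z'>n$, with $Q'(z')>0$. Set
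$$\Lambda:=\sqrt{z'/z}>1,\qquad P_2:=c\,t^\mu Q(\Lambda^2y/t).$$
For every $c>0$ we have $\mathcal D_2P_2=0$, and $\Delta P_2>0$ because $sQ''+nQ'>0$ on $[0,\infty)$. As $\mathcal D_1-\mathcal D_2=\frac12(1-\Lambda^{-2})\Delta$, this proves ii).

Both functions vanish on $\{y=zt\}$ and have a positive $y$-derivative there. Choose $c$ so that these derivatives agree at $t=1$. By homogeneity they agree for all $t>0$. The tangential derivatives vanish, and iii) follows. ∎

Let $q:=|x|^2-2zt$. Define $P:=P_1$ on $\{q\ge0\}$ and $P:=P_2$ on $\{q<0\}$, with $P(0,0):=0$. Then $P$ is continuous, and its first derivatives are locally Lipschitz for $t>0$. By homogeneity,
$$|\mathcal D_iP|\le C(t+|x|^2)^{\mu-1}\le Ct^{\mu-1}\qquad\text{on }\{q\ne0\}.\tag{5.1}$$

### 5.3 A localization

The function $P(T,\cdot)$ is not smooth, so we cut $P$ off in time as well as in space. Put $r:=\sqrt{dT}$ and $B:=B_{3r}$. For $t\le T$, the paraboloid $\{q=0\}$ lies in a compact subset of $\{|x|<r\}$.

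Take $\Theta\in C_c^\infty(B_{2r})$ with $0\le\Theta\le1$ and $\Theta=1$ on $\bar B_r$. Let $\zeta(s):=e^{-1/s}$ for $s>0$ and $\zeta(s):=0$ otherwise. Choose a smooth $\vartheta$ on $[0,\infty)$ that equals $1$ on $[0,T/2]$, is positive on $[0,T)$, and equals $\zeta(T-t)$ for $t\ge3T/4$. Then
$$|\vartheta'(t)|\le C\vartheta(t)(T-t)^{-2}\quad\text{and}\quad|\vartheta'(t)|\le C\zeta(2(T-t))\qquad\text{for }t<T.\tag{5.2}$$
Finally, set $w:=\vartheta\Theta P$.

**Lemma 5.2.** *There are smooth $f_1,f_2$ on $[0,\infty)\times\mathbb R^d$, vanishing for $|x|\ge2r$, such that $E_i:=\mathcal D_iw+f_i$ satisfy*
$$E_1=0\ge E_2\ \text{ on }\{q>0\},\qquad E_1\ge0=E_2\ \text{ on }\{q<0\},$$
*and $|E_i|\le Ct^{\mu-1}$ on these sets for $0<t\le T+1$.*

*Proof.* Multiplying $P_1$ by a cut-off in $|x|^2/t$, we obtain a function $\tilde P_1$ that is smooth for $t>0$ and equals $P_1$ near $\{q\ge0\}$. By Lemma 5.1.iii and Taylor's formula,
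$$|\tilde P_1-P_2|\le Cq^2\qquad\text{on }[T/2,T]\times\bar B.\tag{5.3}$$
Let $k_i:=\mathcal D_i(\Theta P)-\Theta\mathcal D_iP$. This function vanishes for $|x|<r$, so $\vartheta k_i$ is smooth. For a constant $L>0$ to be chosen, define
$$f_1:=-\vartheta k_1+\Theta\big(L\zeta(-Lq)-\vartheta'\tilde P_1\big),\qquad f_2:=-\vartheta k_2-\Theta\big(L\zeta(Lq)+\vartheta'P_2\big).$$
Both are smooth, since $\vartheta'=0$ on $[0,T/2]$. We get
$$E_1=\Theta\big(\vartheta\mathcal D_1P+\vartheta'(P-\tilde P_1)+L\zeta(-Lq)\big),$$
$$E_2=\Theta\big(\vartheta\mathcal D_2P+\vartheta'(P-P_2)-L\zeta(Lq)\big).$$
The asserted equalities follow from Lemma 5.1.ii, and the bound follows from (5.1). The inequalities are clear unless $t\in(T/2,T)$ and $x\in B$.

Consider such a point with $q<0$. By compactness, $\mathcal D_1P=\mathcal D_1P_2\ge c>0$. By (5.2) and (5.3),
$$\vartheta\mathcal D_1P+\vartheta'(P-\tilde P_1)\ge\vartheta\big(c-Cq^2(T-t)^{-2}\big).$$
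The left-hand side can thus be negative only if $T-t\le C|q|$. In that case it is at least $-C|\vartheta'|\ge-C\zeta(C|q|)$, again by (5.2). Hence $E_1\ge0$ when $L$ is large.

For $q>0$ we have $\mathcal D_2P\le-c$, and the same argument gives $E_2\le0$. ∎

### 5.4 Proof of Theorem 2.5

**Part A.** We have $w(T,\cdot)=0$ and $w(0,x)=|x|^\nu$ on $\bar B_r$. By Proposition 4.3, it remains to construct $h_\pm$.

Take a smooth probability density supported in $[\varepsilon,2\varepsilon]\times B_\varepsilon$. For a function $h$, let $h^\varepsilon(t,x)$ be the average of $h(t+\cdot,x+\cdot)$ against this density. For small $\varepsilon$ we have $w^\varepsilon\in\mathcal C$, and $w^\varepsilon\to w$ uniformly. The first derivatives of $w$ are locally Lipschitz for $t>0$, and $\mathcal D_i$ has constant coefficients. Therefore
$$|\mathcal D_iw^\varepsilon+f_i-E_i^\varepsilon|\le C\varepsilon\qquad\text{on }[0,T]\times\mathbb R^d.$$
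By Lemma 5.2, there is a $C_0\ge1$ independent of $\varepsilon$ such that
$$E_1^\varepsilon\ge0\ge E_2^\varepsilon,\qquad|E_i^\varepsilon|\le C(t+\varepsilon)^{\mu-1},$$
$$E_1^\varepsilon=0\ \text{ on }\{q\ge C_0\varepsilon\},\qquad E_2^\varepsilon=0\ \text{ on }\{q\le-C_0\varepsilon\}.$$
Up to $O(\varepsilon)$, the function $w^\varepsilon$ can thus violate (4.1) only in the strip $\mathcal N:=\{|q|\le C_0\varepsilon\}$. For small $\varepsilon$ and $t\le T$, we have $\Theta=1$ on $\mathcal N$.

To correct this, let $\Gamma(s):=\varepsilon\sqrt{s^2+\varepsilon^2}$ and $g_\varepsilon:=\Theta\,\Gamma(q)$. Then $|g_\varepsilon|\le C\varepsilon$, $|\Gamma'|\le\varepsilon$ and $\Gamma''\ge0$. Moreover, $\Gamma''(q)\ge(1+C_0^2)^{-3/2}$ on $\mathcal N$. Since $|Dq|^2=4|x|^2$,
$$\mathcal D_ig_\varepsilon\ge c|x|^2\mathbf 1_{\mathcal N}-C\varepsilon,\qquad i=1,2.$$

Fix $t_0\in(0,T)$. For small $\varepsilon$ we have $|x|^2\ge zt_0$ on $\mathcal N\cap\{t\ge t_0\}$. We can therefore choose $L_0$, depending on $t_0$ but not on $\varepsilon$, such that $L_0c|x|^2\ge|E_i^\varepsilon|$ on this set. The functions
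$$h_\pm:=w^\varepsilon\mp L_0g_\varepsilon$$
then satisfy (4.1) for every smooth $m$ with
$$m(t)\ge C(1+L_0)\varepsilon+C(t+\varepsilon)^{\mu-1}\mathbf 1_{[t\le t_0]}.$$
Such an $m$ can be chosen with $\int_0^Tm\,dt\le C\big(t_0^\mu+(1+L_0)\varepsilon\big)$. Given $\varrho>0$, we meet all the requirements of Proposition 4.3 by taking first $t_0$ and then $\varepsilon$ small.

**Part B.** Start from the game of Part A in dimension $d-1$. Choose $R$ such that, outside $B_R$, we have $S=\mathcal R$, $f=\psi=0$ and $\ell=\chi=1$, and all the barriers constructed above depend only on $t$.

For $x=(x',x'')\in\mathbb R^{d-2}\times\mathbb R^2$, put $\pi(x):=(x',|x''|-3R)$. Let $\hat S$ act as $S$ on $\pi(x)$ and add one radian to the polar angle of $x''$. This is a smooth diffeomorphism that agrees with an orthogonal map outside the solid torus $\pi^{-1}(B_R)$.

Let $\sigma=I$, and let $a$ be a smooth, compactly supported drift that equals $(0,-x''/(2|x''|^2))$ on this torus. The drift cancels the first-order term of the Laplacian in polar coordinates. Thus
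$$\mathcal D(\varphi\circ\pi)=(\partial_t\varphi+\tfrac12\Delta\varphi)\circ\pi$$
for each of the barriers $\varphi$.

Take a smooth radial $\Theta_0\ge0$ on $\mathbb R^{d-1}$ that vanishes on $B_R$ and equals $1$ outside $B_{2R}$. Compose $f$, $\psi$, $\ell$ and $\chi+(\sqrt2-1)\Theta_0$ with $\pi$. Together with $\hat S$, these functions define a smooth game.

The functions $\varphi\circ\pi$ are barriers for this game. Indeed, raising $\chi$ preserves lower barriers. For upper barriers, $\chi$ is raised only where $\varphi-\mathcal M\varphi=-1$, and there the required inequality is supplied by the term $-\mathcal D\varphi-f$. By Proposition 4.2, the game is well posed with value $v\circ\pi$. Here $|\pi(x)|$ is the distance from $x$ to the circle $\mathcal S:=\pi^{-1}(0)$.

Finally, rotation by one radian has infinite order, so a chain can be closed only if $x''=0$. Along such a chain the two costs are $1$ and $\sqrt2$, and the net cost cannot vanish. ∎

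### 5.5 Proof of Corollary 2.8

Fix two controls, and let $n_s$ be the total number of interventions in $[0,s]$. Since $S$ is an involution, $Y_s:=S^{n_s}(X_s)$ is continuous and starts at $x$. It satisfies $dY=dW$ while $n_s$ is even, and
$$dY=DS(S(Y))\,dW+\tfrac12\Delta S(S(Y))\,ds$$
while $n_s$ is odd. These coefficients are Lipschitz. The standard stability estimate for SDEs gives
$$\mathbb E\big[\sup_{s\le T}|X^x_s-X^0_s|\big]\le C|x|,$$
with $C$ independent of the controls. Consequently,
$$|v^{k,l}(0,x)-v^{k,l}(0,0)|\le C(1+k+l)|x|.$$
Enlarge $C$ if necessary, and choose $x\in\bar B_r$ with $|x|^{1-\nu}=1/(2C(1+k+l))$. The right-hand side then equals $|x|^\nu/2$, whereas $v(0,x)-v(0,0)=|x|^\nu$. Hence $|v-v^{k,l}|\ge|x|^\nu/4$ at $(0,x)$ or at $(0,0)$. ∎

**Remark 5.3.** If the costs in this game are replaced by constants, the same estimate shows that the upper and lower values at time zero are Lipschitz. The singularity is therefore caused by the variable costs. On the other hand, multiplying $c_\pm$ by a small positive constant does not change the value. The costs in Theorem 2.5(A) can thus be taken arbitrarily close to $1$ in any $C^k$ norm.

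## A Proof of Proposition 4.2

We argue with a lower barrier $\varphi$. The corresponding statements for upper barriers follow by changing signs and interchanging the players. Note that $F_1\le F_2$.

**Step 1:** We treat the QVIs. Every lower barrier is a viscosity subsolution to both (1.2) and (1.3), and every upper barrier is a supersolution to both. By stability under uniform convergence, $v$ solves both.

Let $V\in\Pi^g$ be a supersolution to either QVI, and hence to (1.3). Choose a smooth radial $Z\ge1$ that is constant on a ball outside which $S$ is orthogonal, and that equals a high power of $|x|$ for large $|x|$. Then $Z\circ S=Z$ and $\mathcal DZ\le CZ$. Therefore
$$\tilde\varphi:=\varphi-\varepsilon e^{C(T-t)}Z$$
still satisfies $F_2[\tilde\varphi]\le-\kappa$.

Suppose that $\tilde\varphi-V$ is somewhere positive. If the power is high enough, its maximum is attained at a point with $t<T$. There $\tilde\varphi$ minus a constant touches $V$ from below, and
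$$V-V\circ S\le\tilde\varphi-\tilde\varphi\circ S.$$
The supersolution property gives $F_2[\tilde\varphi]\ge0$ at this point, a contradiction. Thus $V\ge\varphi$, and so $V\ge v$. Similarly, every subsolution in $\Pi^g$ lies below $v$. This proves uniqueness.

**Step 2:** We show that $\bar v\ge\varphi$. Fix $(t,x)$ with $t<T$, and put $h:=(T-t)/n$ and $t_i:=t+ih$. Let $X_{t_i}$ denote the state after all interventions at $t_i$. Define
$$\Omega_i:=\{(\mathcal W\varphi-\varphi)(t_i,X_{t_i})\ge\kappa\}\quad(0\le i\le n-2),\qquad\Omega_{n-1}:=\emptyset.$$
Player 1 intervenes once at $t_{i+1}$ on $\Omega_i$, and at no other time. This recursively defines a non-anticipative strategy $u^S$ with at most $n$ interventions.

Let $\Psi_i:=\mathcal W\varphi$ on $\Omega_i$ and $\Psi_i:=\varphi$ on its complement. We have $\mathcal M\varphi-\varphi\ge\kappa$, and the invariance of the costs gives
$$\mathcal M\mathcal W\varphi-\mathcal W\varphi=(\mathcal M\varphi-\varphi)\circ S\ge\kappa.$$
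Thus, at every intervention of Player 2, the jump of $\Psi_i$ plus the cost paid is at least $\kappa$.

Fix a control $\alpha$, and let $M_i$ be its number of interventions in $(t_i,t_{i+1}]$. Let $\Delta_i$ be the payoff accrued on this interval plus $\varphi(t_{i+1},X_{t_{i+1}})-\varphi(t_i,X_{t_i})$. The order of simultaneous impulses is irrelevant, so we may count the impulse of Player 1 at $t_{i+1}$ last. Itô's formula for $\Psi_i$ yields
$$\Delta_i\ge\kappa(\mathbf 1_{\Omega_i}+M_i)+\int_{t_i}^{t_{i+1}}(\mathcal D\Psi_i+f)(s,X_s)ds+\int_{t_i}^{t_{i+1}}D\Psi_i(s,X_s)^\top\sigma\,dW_s.\tag{A.1}$$
Both integrands are bounded by a constant $C$, and we take $h\le\kappa/C$.

If $\mathbf 1_{\Omega_i}+M_i\ge1$, the first two terms in (A.1) have a non-negative sum. Otherwise there is no intervention in $(t_i,t_{i+1}]$. If also $i\le n-2$, the barrier property gives $(\mathcal D\varphi+f)(t_i,X_{t_i})\ge\kappa$. By Lipschitz continuity, the time integral is then at least
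$$-C\int_{t_i}^{t_{i+1}}\big(h+|W_s-W_{t_i}|\big)ds.$$
For $i=n-1$ it is at least $-Ch$. Interventions of Player 2 at the initial time make a non-negative contribution. Summing over $i$, taking conditional expectations and using $\varphi(T,\cdot)\le\psi$, we obtain
$$J(t,x;u^S(\alpha),\alpha)\ge\varphi(t,x)-C\sqrt h,\tag{A.2}$$
with $C$ independent of $\alpha$ and $h$. Hence $\bar v\ge\varphi$.

**Step 3:** We show that $\underline v\ge\varphi$, using the usual fixed-point argument for strategies with delay (see e.g. [2]). Let $\alpha^S$ be any strategy of Player 2. Let $u^0$ be the control without interventions, and set $u^{j+1}:=u^S(\alpha^S(u^j))$.

None of these controls intervenes at $t_0$. If $u^j$ and $u^{j+1}$ agree up to $t_j$, then so do the responses of $\alpha^S$. Because $u^S$ acts with a delay of one step, $u^{j+1}$ and $u^{j+2}$ then agree up to $t_{j+1}$. By induction, $u:=u^n$ satisfies $u=u^S(\alpha^S(u))$. Now (A.2) gives
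$$J(t,x;u,\alpha^S(u))\ge\varphi(t,x)-C\sqrt h,$$
and therefore $\underline v\ge\varphi$.

Both values thus lie above every lower barrier and below every upper barrier, so $\underline v=\bar v=v$. ∎
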